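# Dominance Move Beyond Two Objectives: Tight Complexity under Bounded Trade-offs and Collapse on Large Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dominance move (DoM) of Li and Yao compares two solution sets by the least total distance that the points of one must travel to weakly dominate the other. With two objectives it can be calculated quickly, and it was found to reflect uniformity and cardinality. We study both properties for $m\ge3$ objectives. Let $N$ be the number of points and $K$ the largest trade-off ratio between a point of the first set and a point of the second. We calculate DoM exactly with $N^{O(m^34^mK)}$ arithmetic operations, which is polynomial for fixed $m$ and $K$. Under the Exponential Time Hypothesis, the exponent must be $\Omega(2^{m/10}K)$ for every $m\ge3$ and every $K$ above an absolute constant. The optimal exponent is therefore $2^{\Theta(m)}K$. We then show that the measure degenerates on large sets. For random samples of a regular frontier with bounded trade-offs and dimension greater than one, DoM converges to a constant that depends on neither the sampling densities nor the relative sample sizes. On the standard linear and spherical frontiers, with probability tending to one, DoM is exactly the cost of moving a single point to dominate the ideal point of the other set.

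**Keywords:** multiple criteria, quality measure, proper efficiency, computational complexity

## 1 Introduction

Comparing the outcomes of two multiobjective optimizers usually calls for a reference point or a model of the Pareto-optimal frontier. Li and Yao [1] proposed a measure that needs neither. Their dominance move $D(P,Q)$ is the least total Manhattan distance by which the points of $P$ must be shifted so that they weakly dominate $Q$. For two objectives they gave an $O(N\log N)$ algorithm, together with examples in which DoM rewards convergence, uniformity, extensity and cardinality. They left its efficient calculation for three or more objectives open. Later work has relied on integer programming, and has used DoM with up to thirty objectives [2–5].

Two questions thus arise for $m\ge3$. When can DoM be calculated efficiently? And does it still measure what it was designed to measure?

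For the first question, we identify a governing parameter. Let $K$ bound the ratio of what a point of $P$ gains over a point of $Q$ to what it loses. This is the quantity behind Geoffrion's proper efficiency [6]. It is bounded for arbitrary attainable $P$ whenever the points of $Q$ are properly efficient with a common constant. We show that DoM can be calculated exactly in polynomial time for every fixed $m$ and $K$ (Theorem 1). Under the Exponential Time Hypothesis (ETH), the best possible degree of the polynomial is $2^{\Theta(m)}K$ (Theorem 2). The linear dependence on $K$ is already necessary for three objectives, whereas $K$ plays no role for two.

For the second question, the answer is negative for large random samples of a frontier. If the frontier has bounded trade-offs and dimension greater than one, $D(P,Q)$ and $D(Q,P)$ tend to the same positive constant, even when one sample is far larger and far more uniform than the other (Theorem 3). On linear and spherical frontiers the collapse is exact: with probability tending to one, a single point does all the moving (Theorem 4). As a result, DoM can prefer a set concentrated almost entirely in one small cluster to a much larger uniform set (Corollary 2).

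Both answers come from one fact. The cost of a move grows linearly with its length, but the part of the frontier that it covers grows faster. An optimal solution therefore cannot contain many moves close together. This gives small separators, and it also forces dense sets to be covered by a few long moves.

Section 2 fixes the terminology and reviews earlier work, and Section 3 gives the basic properties of optimal moves. The algorithm is in Section 4 and the lower bound in Section 5. Section 6 treats large solution sets, and Section 7 concludes.

## 2 Preliminaries and Related Work

### 2.1 Terminology

All $m\ge2$ objectives are minimized, and $p^j$ is the $j$th objective of a point $p\in\mathbb R^m$. We write $p\preceq q$, and say that $p$ *weakly dominates* $q$, if $p^j\le q^j$ for all $j$. The *ideal point* $I_S$ of a finite set $S$ is its coordinatewise minimum. The all-ones vector is $\mathbf 1$. Put

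$$d(p,q)=\sum_{j=1}^m\max\{p^j-q^j,0\}.$$

Then $d(p,q)+d(q,p)=\|p-q\|_1$ and $d(q,p)-d(p,q)=\sum_j(q^j-p^j)$.

Let $P=\{p_1,\dots,p_n\}$, $|Q|=l$ and $N=n+l$. The *dominance move* $D(P,Q)$ is the minimum of $\sum_i\|p_i-p_i'\|_1$ over all $p_1',\dots,p_n'$ such that each point of $Q$ is weakly dominated by some $p_i'$.

We use ETH in the following form, a standard consequence of [7]: for some $\delta>0$, no deterministic algorithm decides 3-colorability of $h$-vertex graphs in time $O(2^{\delta h})$.

### 2.2 Related Work

Lopes, Martins and Wanner [2] formulated DoM as an assignment problem of exponential size. With Deb, they gave a mixed-integer program [3], a clustering heuristic [4] and a more compact mixed-integer program [5]. We know of no earlier polynomial bound under a trade-off condition for $m\ge3$, and of no earlier limit theorem for DoM.

The closest algorithmic work concerns covering points by balls of minimum total radius. Gibson, Kanade, Krohn, Pirwani and Varadarajan [8] solved this problem in polynomial time in fixed Euclidean dimension, by dynamic programming over cuts that meet few optimal balls. Section 4 follows their scheme. Their bound on the number of large balls does not apply to orthants, and Lemma 1(b) replaces it. Some such geometric argument is needed, since the same authors proved NP-hardness in doubling metrics [9].

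Section 5 uses Marx's grid tiling technique [10] and, like [9], geometrically growing scales. The constant in Theorem 3 is an analogue of one-dimensional Hausdorff content, and its proof uses a covering argument in the spirit of the boxing inequality [11].

## 3 Optimal Covers and Trade-offs

We first restate DoM as a covering problem.

**Definition 1.** A *move* is a pair $(p,x)$ with $p\in P$ and $x\preceq p$. Its *corner* is $x$, its *cost* is $r=\|p-x\|_1$, and it *covers* the points $y\succeq x$. A *cover* is a finite family of moves that together cover $Q$; several of them may start at the same point. A move is *canonical* if $x=I_{S\cup\{p\}}$ for some $S\subseteq Q$.

There are at most $n(l+1)^m\le N^{m+1}$ canonical moves.

**Definition 2.** The *trade-off ratio* $K(P,Q)$ is the least $K\ge1$ such that

$$d(q,p)\le K\,d(p,q)\tag{1}$$

for all $p\in P$ and all $q\in Q$ not weakly dominated by a point of $P$.

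The ratio is always finite. It is small in two familiar situations, in both of which $P$ may be any set of attainable points.

- Suppose that each $q\in Q$ is properly efficient with constant $M\ge1$ [6]. That is, any gain of an attainable point over $q$ in one objective is at most $M$ times its loss in some other objective. Then $K(P,Q)\le(m-1)M$.
- Suppose that each $q\in Q$ minimizes a weighted sum over the attainable set, with weights in $[1,K]$ that may depend on $q$. Then the weighted gains of $p$ over $q$ are at most its weighted losses, so $K(P,Q)\le K$.

**Proposition 1.** *The following facts hold.*

*(a) $D(P,Q)$ is the minimum cost of a cover. It is attained by canonical moves with distinct starting points.*

*(b) If a move $(p,x)$ of cost $r$ covers $q$, then $d(p,q)\le r$. If (1) also holds, then $\|q-x\|_1\le Kr$.*

*(c) Let $g$ be a move of an optimal cover and $G$ a nonempty set of other moves of that cover. Then*

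$$\sum_{i\in G}r_i\le d\big(x_g,\,I_{\{x_i:\,i\in G\}}\big).$$

*Proof.* (a) Replacing $p_i'$ by $I_{\{p_i,p_i'\}}$ increases no distance and preserves dominance. Two moves $(p,x)$ and $(p,x')$ can be replaced by $(p,I_{\{x,x'\}})$ at no extra cost. A move that covers $S\subseteq Q$ can be shortened to $(p,I_{S\cup\{p\}})$.

(b) The first claim follows from $x\preceq q$. For the second,
$$\|q-x\|_1=r+d(q,p)-d(p,q)\le r+(K-1)d(p,q)\le Kr.$$

(c) Extend $g$ until it weakly dominates all corners in $G$, and delete $G$. The result is a cover. The right side is the cost added and the left side is the cost saved. ∎

## 4 Calculating DoM with Any Number of Objectives

The calculation has three steps.

*Step* 1. Delete the points of $Q$ that are weakly dominated by a point of $P$, and return $0$ if none remain. Put $K=\lceil K(P,Q)\rceil$ and $w=2m^2(4^{m+1}+9)K$.

For the analysis, fix an optimal cover $\mathcal M$ by canonical moves of positive cost. Associate with move $i$ the cube $x_i+[0,\sigma_i]^m$ of side $\sigma_i=Kr_i$. By Proposition 1(b), this cube contains every point of $Q$ that the move covers. Boxes below are closed and axis-parallel.

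**Lemma 1.** *Let $B$ be a box whose longest side is $t>0$.*

*(a) The cubes of side at most $t$ that meet $B$ have total side at most $3mKt$.*

*(b) Fewer than $4^{m+1}mK$ cubes of side greater than $t$ meet $B$.*

*Proof.* (a) The corners of these moves lie in a cube of side $2t$. Choose any one of them as $g$. By Proposition 1(c), the others cost at most $2mt$ in total. The total side is thus at most $2mKt+t$.

(b) Let $z$ be the upper corner of $B$ and put $a_i=z-x_i$. For each cube in question,

$$0\le a_i^j\le\sigma_i+t\le2\sigma_i\qquad\text{for all }j.\tag{2}$$

Put $b=2mK+1$. Since $(2^m+1)2^mb<4^{m+1}mK$, it suffices to rule out $(2^m+1)2^mb$ such cubes.

Sort that many cubes by increasing side, and divide them into $2^m+1$ consecutive blocks of $2^mb$ cubes. Let $\tau_u$ be the least side in block $u$. Give a move $i$ of block $u$ the *type*

$$J_i=\{j:\ a_i^j\le2\tau_u\}.$$

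There are $2^m$ possible types. Hence each block contains $b$ moves of a common type, and two blocks $u<u'$ have the same common type $J$. Let $G$ consist of $b$ moves of type $J$ in block $u$, and let $g$ be a move of type $J$ in block $u'$.

Take $i\in G$. If $j\notin J$, then (2) gives $a_g^j>2\tau_{u'}\ge2\sigma_i\ge a_i^j$, so $x_g^j\le x_i^j$. If $j\in J$, then $x_g^j-x_i^j=a_i^j-a_g^j\le2\tau_u$. The right side in Proposition 1(c) is therefore at most $2m\tau_u$. The left side is at least $b\tau_u/K>2m\tau_u$, a contradiction. ∎

Call a nonempty intersection of $Q$ with a box a *region*. A *split* of a region is a partition into two regions by an axis-parallel hyperplane. For a region $R$, let $\partial R$ be the set of moves of $\mathcal M$ that cover both a point of $R$ and a point of $Q\setminus R$.

**Lemma 2.** *The set $Q$ can be divided into single points by repeated splits so that every region $R$ that occurs has $|\partial R|\le w$.*

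*Proof.* Start with a box containing $Q$ in its interior. Let $B$ be a current box with at least two points of $Q$, and let its longest side have length $t$ and direction $j$. Consider the cuts $B\cap\{y^j=\xi\}$ with $\xi$ in the middle third of that side.

By Lemma 1(a), such a cut meets on average at most $9mK$ cubes of side at most $t$. Choose one that meets at most this many and contains no point of $Q$. By Lemma 1(b), it meets at most $\lambda=(4^{m+1}+9)mK$ cubes in all. Divide $B$ along this cut and continue. Diameters tend to zero along every branch, so the process ends. Omitting the divisions with an empty side leaves a sequence of splits.

Let $R=Q\cap B$ for a box $B$ of the process. The cube of a move in $\partial R$ contains a segment joining a point of $R$ to a point of $Q\setminus R$. This segment lies in the interior of the initial box, so it meets a facet of $B$ that is not on the initial boundary. Each such facet is contained in one earlier cut. Hence $|\partial R|\le2m\lambda=w$. ∎

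*Step* 2. For each region $R$, in order of increasing cardinality, and each set $S$ of at most $w$ canonical moves, calculate a value $V(R,S)$. The moves of $S$ are regarded as already paid for.

If $R=\{q\}$, put $V(R,S)=0$ when $S$ covers $q$, and $V(R,S)=\min_{p\in P}d(p,q)$ otherwise. If $|R|>1$, put

$$V(R,S)=\min\big\{\operatorname{cost}(T)+V(R_1,S_1)+V(R_2,S_2)\big\}.\tag{3}$$

The minimum ranges over all splits $(R_1,R_2)$ of $R$, all sets $T$ of at most $w$ canonical moves, and all $S_1,S_2\subseteq S\cup T$ with at most $w$ members each.

*Step* 3. Return $V(Q,\emptyset)$.

**Theorem 1.** *For any finite $P,Q\subset\mathbb R^m$ with $P\ne\emptyset$ and $K(P,Q)\le K$, Steps 1–3 calculate $D(P,Q)$ exactly with $N^{O(m^34^mK)}$ arithmetic operations and comparisons.*

*Proof.* By induction on $|R|$, there is a family of moves of cost at most $V(R,S)$ that covers $R$ together with $S$. Thus $V(Q,\emptyset)\ge D(P,Q)$.

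For the converse, let $\mathcal M(R)$ be the set of moves of $\mathcal M$ that cover a point of $R$ and no point of $Q\setminus R$. We show that the regions of Lemma 2 satisfy

$$V(R,\partial R)\le\operatorname{cost}(\mathcal M(R)).$$

If $R=\{q\}$, then either $\partial R$ covers $q$, or a move of $\mathcal M(R)$ does so at cost at least $\min_pd(p,q)$. If $R$ is split into $R_1$ and $R_2$, put

$$T=\mathcal M(R)\setminus\big(\mathcal M(R_1)\cup\mathcal M(R_2)\big).$$

Every move of $T$ covers points of both parts, so $T\subseteq\partial R_1$ and $|T|\le w$. Also $\partial R_1,\partial R_2\subseteq\partial R\cup T$. The choice $S_1=\partial R_1$, $S_2=\partial R_2$ is therefore allowed in (3), and induction gives the inequality. Since $\partial Q=\emptyset$, we obtain $V(Q,\emptyset)\le D(P,Q)$.

There are at most $N^{2m}$ regions, at most $mN$ splits of each, and $N^{O(mw)}$ choices of $S,T,S_1,S_2$. Finally, $mw=O(m^34^mK)$. ∎

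A few points with extreme trade-offs do not destroy the result.

**Corollary 1.** *If all but $h$ points $q\in Q$ satisfy (1) for every $p\in P$, then $D(P,Q)$ can be calculated with $N^{O(m^34^mK+mh)}$ operations.*

*Proof.* Enumerate the families of at most $h$ canonical moves that cover the exceptional points. For each family, apply Theorem 1 to $P$ and the points left uncovered. By Proposition 1(a), the least total is $D(P,Q)$. ∎

## 5 Optimality of the Exponent

**Theorem 2.** *Assume ETH. There are constants $c>0$ and $K_0$ with the following property. Let $m\ge3$ and $K\ge K_0$. Suppose that an algorithm calculates $D(P,Q)$ for all rational inputs with $m$ objectives and $K(P,Q)\le K$ in time $O(L^e)$, where $L$ is the input length and $e\ge1$. Then $e\ge c\,2^{m/10}K$.*

We reduce from the following problem, $\mathrm{CSP}_k$. There are variables $v_1,\dots,v_k\in\{0,\dots,U\}$ and a list of quadruples $(i,a,j,b)$, each forbidding that $v_i=a$ and $v_j=b$ hold together. The question is whether some assignment avoids all of them.

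Dividing the $h$ vertices of a graph into $k$ groups expresses 3-colorability as $\mathrm{CSP}_k$ with $U+1=3^{\lceil h/k\rceil}$. So ETH gives an absolute constant $c_0>0$ such that any $O(U^e)$ algorithm for $\mathrm{CSP}_k$, with $e\ge1$, has $e\ge c_0k$.

For fixed $m$ and $K$, both reductions below take time $O(U^{c_1})$ with an absolute constant $c_1$. It therefore suffices to encode $\mathrm{CSP}_k$ with $k=\Omega(2^{m/10}K)$. Adding constant objectives changes neither $D$ nor the trade-off ratio. Thus Proposition 2 proves Theorem 2 for $3\le m\le30$, and Proposition 3, with $t=\lfloor(m-11)/10\rfloor$ and $b=\lfloor K/12\rfloor$, proves it for $m\ge31$.

### 5.1 Three Objectives

**Proposition 2.** *$\mathrm{CSP}_k$ reduces to calculating DoM with three objectives and trade-off ratio $O(k)$.*

*Proof.* We construct a hexagonal lattice in the objective space, express the problem by inequalities on its edges, and realize the inequalities by points.

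*The lattice.* Let $\Gamma$ be the set of $z\in\mathbb Z^3$ with $z^1+z^2+z^3=0$ and $3z^2+z^3\equiv0\pmod7$, where superscripts denote coordinates. Put

$$\begin{aligned}\alpha_1&=(0,3,1),&\alpha_2&=(1,0,3),&\alpha_3&=(3,1,0),\\ \beta_1&=(0,2,3),&\beta_2&=(3,0,2),&\beta_3&=(2,3,0).\end{aligned}$$

Checking the congruence shows that the nonnegative vectors in $\Gamma+\alpha_1$ are exactly the $\alpha_j$, and those in $\Gamma+\beta_1$ are exactly the $\beta_j$. Call the points of these two cosets *vertices*. Each vertex $y$ is thus weakly dominated by exactly three points $z_1,z_2,z_3\in\Gamma$. The point $z_j$ equals $y$ in coordinate $j$ and is smaller in the other two.

For $z\in\Gamma$ and $j\in\{1,2,3\}$, let the *edge* $(z,j)$ join $z+\alpha_j$ to $z+\beta_j$. The edges at $y$ are $(z_j,j)$ for $j=1,2,3$. The three vectors $\alpha_j-\beta_j$ are the cyclic shifts of $(0,1,-2)$, and their differences generate $\Gamma$. This graph is therefore the hexagonal lattice. Give its faces colors $\chi\in\{0,1,2\}$ so that every vertex meets one face of each color.

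*The inequalities.* The adjacency graph of the faces contains a $k\times k$ square grid. Call the faces of one such grid *active*. Active face $(i,j)$ must hold a pair $(a,b)$ such that $(i,a,j,b)$ is not forbidden, with $a=b$ if $i=j$. Neighbors in a row must agree on the first entry, and neighbors in a column on the second. These conditions can be met exactly when the $\mathrm{CSP}_k$ instance is satisfiable.

Encode the pair in face $f$ by a number $c_f\in\{0,\dots,A-1\}$, where $A=(U+1)^2$. Put $c_f=0$ on inactive faces. For an edge $e$ between faces $f$ and $f'$ with $\chi(f')\equiv\chi(f)+1\pmod3$, define

$$\ell_e=A^3+A^{\chi(f)}c_f-A^{\chi(f')}c_{f'}>0.$$

The number $\ell_e$ determines both $c_f$ and $c_{f'}$, and the three numbers at any vertex sum to $3A^3$.

Let $Y$ be the set of vertices on active faces, let $E$ be the set of edges with an end in $Y$, and put $B=A^3|E|$. We seek nonnegative integers $u_e$, $e\in E$, with $\sum_eu_e\le B$ that satisfy the following condition at each $y\in Y$:

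> The three faces at $y$ can be given values that satisfy the conditions among these faces and have $\ell_e\le u_e$ on the three edges at $y$.

Suppose that values are chosen separately at each $y\in Y$. For each edge, average the resulting numbers $\ell_e$ over its ends in $Y$. An edge with only one end in $Y$ lies between inactive faces, so its number is $A^3$. Since each vertex has sum $3A^3$, the averages sum to exactly $B$.

If the $u_e$ exist, each is at least the corresponding average, and hence equal to it. The two ends of every edge then agree on the values of its faces, which gives a solution on the grid. Conversely, a solution on the grid gives $u_e=\ell_e$.

For every $y\in Y$ and every triple $g\in\{0,\dots,B\}^3$ that fails the condition at $y$, introduce the clause

$$u_{(z_1,1)}\ge g^1+1\quad\text{or}\quad u_{(z_2,2)}\ge g^2+1\quad\text{or}\quad u_{(z_3,3)}\ge g^3+1.$$

Failing triples form a downward closed set. So within the budget $B$, these clauses are equivalent to the conditions.

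*The points.* Let $Z\subset\Gamma$ consist of the points occurring in the edges of $E$. Put $\eta=1/(B+1)$ and $\Lambda=C_0k$, where $C_0$ is a large absolute integer. Take $P=\Lambda Z$. The set $Q$ contains an *anchor* $\Lambda z-\mathbf1$ for each $z\in Z$, and the point $\Lambda y-\mathbf1-\eta(g+\mathbf1)$ for each clause $(y,g)$.

Every point of $Q$ has the form $\Lambda y-o$ with $y\in Z\cup Y$ and $o\in[1,2]^3$. For all $p\in P$ and $q\in Q$ we have $d(p,q)\ge1$ and $\sum_j(q^j-p^j)\le5\Lambda$. Hence $K(P,Q)\le5\Lambda+1$.

Consider a move from $\Lambda z$ of cost $r\ge\Lambda$. If it covers $\Lambda y-o$, then $y\succeq z-(r/\Lambda)\mathbf1$. As the coordinate sum of $y$ is $0$, $4$ or $5$, there are $O((r/\Lambda)^2)$ such $y$. There are also only $O(k^2)$ of them, and so there are $O(kr/\Lambda)$. All points of $Q$ belonging to one $y$ can be covered by a single move of cost $6$. For large $C_0$, the long move can thus be replaced by moves of total cost less than $r$.

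In an optimal cover, then, every move costs less than $\Lambda$. Such a move from $\Lambda z$ can cover $\Lambda y-o$ only if $z\preceq y$. Take an optimal cover with distinct starting points. The anchors force each $\Lambda z$ to move by $1+\eta u_{(z,j)}$ in coordinate $j$, for some $u_{(z,j)}\ge0$. A clause point is covered exactly when its clause holds, and rounding the $u_{(z,j)}$ down preserves the clauses. Conversely, any solution of the clauses gives a cover of this form. Therefore $D(P,Q)\le3|Z|+\eta B$ if and only if the instance is satisfiable. ∎

### 5.2 Many Objectives

**Proposition 3.** *Let $t\ge2$, $b\ge1$ and $k=2^{t-2}b$. Then $\mathrm{CSP}_k$ reduces to calculating DoM with $10t+11$ objectives and trade-off ratio at most $12b$.*

*Proof.* We first use eight objectives and $4k$ moving points, with no control of the trade-offs. Further objectives then reduce the ratio.

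*Eight objectives.* Take nonnegative integers $u_{\tau,i}$, for $\tau\in\{1,2,3,4\}$ and $1\le i\le k$, with total at most $2kU$. For all $i$, $\tau$ and $1\le a\le U$, impose the clause

$$u_{\tau,i}\ge a\quad\text{or}\quad u_{\tau+1,i}\ge U+1-a,$$

reading $\tau+1$ cyclically. These clauses say that $u_{\tau,i}+u_{\tau+1,i}\ge U$. With the budget, they force $u_{1,i}=u_{3,i}=v_i$ and $u_{2,i}=u_{4,i}=U-v_i$ for some $v_i\in\{0,\dots,U\}$. A forbidden quadruple $(i,a,j,a')$ becomes the clause

$$u_{1,i}\ge a+1\quad\text{or}\quad u_{2,i}\ge U-a+1\quad\text{or}\quad u_{3,j}\ge a'+1\quad\text{or}\quad u_{4,j}\ge U-a'+1.$$

Each clause has at most one inequality for each $\tau$.

Divide the eight objectives into four blocks of two, and put $H=2kU+1$. For each $(\tau,i)$, the set $P_0$ has a point equal to $(Hi,-Hi)$ in block $\tau$ and to $(-Hk,-Hk)$ in the other blocks. For each clause, the set $Q_0$ has a point whose block $\tau$ is $(Hi-a,-Hi)$ if the clause contains $u_{\tau,i}\ge a$. That block is $(0,0)$ if the clause has no inequality for $\tau$.

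A move of cost less than $H$ from point $(\tau,i)$ covers a clause point exactly when the clause contains some $u_{\tau,i}\ge a$ and the move lowers the first coordinate of block $\tau$ by at least $a$. Hence $D(P_0,Q_0)\le2kU$ if and only if the instance is satisfiable. Now translate and scale both sets into $[0,1/8]^8$.

*Reducing the ratio.* A Hamming ball of radius $t$ in $\{0,1\}^{5t}$ has at most $(5\mathrm e)^t<16^t$ points. A greedy choice therefore gives $2^t$ words at pairwise distance at least $t$. Append to each word its complement, and call the results $c_\sigma$, $0\le\sigma<2^t$. Each has $5t$ ones. For $\sigma\ne\sigma'$, there are at least $t$ positions where $c_\sigma$ is $0$ and $c_{\sigma'}$ is $1$.

Relabel the $4k=2^tb$ points of $P_0$ as $p_{\sigma,i}$, with *level* $0\le\sigma<2^t$ and *index* $1\le i\le b$. Put

$$a_{\sigma,i}=-2^\sigma\Big(\frac{2b}{t}\,c_\sigma,\ i,\ b-i\Big)\in\mathbb R^{10t+2},$$

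so that $\|a_{\sigma,i}\|_1=11b\,2^\sigma$. Let $P$ consist of the points $(p_{\sigma,i},a_{\sigma,i},2^\sigma)$. Let $Q$ consist of the points $(q,0,0)$ for $q\in Q_0$, together with *anchors* $(\tfrac18\mathbf1,a_{\sigma,i},0)$ of *weight* $2^\sigma$.

For $p\in P$ of level $\sigma$ and any $y\in Q$, we have $d(p,y)\ge2^\sigma$ and $d(y,p)\le1+11b\,2^\sigma$. Thus $K(P,Q)\le12b$. Writing $\Omega_0$ for the total weight of the anchors, we claim that

$$D(P,Q)=D(P_0,Q_0)+\Omega_0.$$

For the upper bound, make the optimal moves of $P_0$ in the first eight coordinates and lower every last coordinate to $0$.

For the lower bound, note that any cover pays at least $D(P_0,Q_0)$ in the first eight coordinates. Assign each anchor to a move that covers it. Consider a move from point $(\sigma,i)$ that receives at least one anchor.

- It pays at least $2^\sigma$ in the last coordinate, which is the weight of its own anchor.
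- If it receives $g$ other anchors of level $\sigma$, their indices and $i$ span a range of length at least $g$. So it pays at least $2^\sigma g$ in the two index coordinates.
- If it receives anchors of other levels, let $\sigma'$ be the highest of these levels. Those anchors weigh less than $2b\,2^{\sigma'}$ in total. The move pays at least $t\cdot(2b/t)2^{\sigma'}$ in the code coordinates.

These three sets of coordinates are disjoint. So outside the first eight coordinates, each move pays at least the weight assigned to it. This proves the claim. ∎

## 6 DoM on Large Solution Sets

We now ask what the calculated value says about two large sets on the same frontier.

### 6.1 Random Samples of a Frontier

Let $F\subset\mathbb R^m$ be compact, and let $\omega$ be a probability measure with support $F$. We consider two cases.

**Case I (bounded trade-offs).** Inequality (1) holds for all $p,q\in F$ with a fixed $K$. For some $s>1$, every ball of radius $t\le1$ centered in $F$ has measure between two positive constant multiples of $t^s$. For a regular hypersurface with its surface measure, $s=m-1$.

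**Case II (standard frontiers).** Here $m\ge3$, and $F$ is the simplex $\{y\succeq0:\|y\|_1=1\}$ or the spherical frontier $\{y\succeq0:\|y\|_2=1\}$. The measure $\omega$ is normalized surface measure, and we put $s=m-\frac32$. Up to scale, these are the frontiers of DTLZ1–4 [12]. The spherical one has unbounded trade-offs.

Let $\mu$ and $\nu$ be probability measures whose densities with respect to $\omega$ are bounded above and bounded away from zero. The set $P$ consists of $n$ draws from $\mu$, and $Q$ of $l$ draws from $\nu$, all independent. Limits are taken as

$$n,l\to\infty\quad\text{with}\quad n\le l^\gamma,\quad\text{for a fixed }\gamma<s.$$

Below, $C$ and $c$ denote positive constants that do not depend on $n$ and $l$.

Call a Borel set $W\subseteq F$ *thin* if, for all $p\in F$, $q\in W$ and $r>0$,

$$\omega\{y\in W:d(p,y)\le r\}\le Cr^s,\qquad\omega\{y\in F:d(y,q)\le r\}\le Cr^s.$$

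In Case I the whole of $F$ is thin, because $\|p-q\|_1\le(K+1)d(p,q)$.

In Case II, let $W_\kappa$ be the set of points of $F$ with at most one coordinate below $\kappa$. We check that $W_\kappa$ is thin. On the simplex, (1) holds with $K=1$, which suffices. On the sphere, let $p\in F$, $q\in W_\kappa$ and $d(p,q)\le r\le1$. Since $\|p\|_2=\|q\|_2$,

$$\sum_{j:\,q^j>p^j}(q^j-p^j)(q^j+p^j)=\sum_{j:\,p^j>q^j}(p^j-q^j)(p^j+q^j)\le2r.$$

Hence $|p^j-q^j|\le\sqrt{2r}$ for all $j$, and $|p^j-q^j|\le2r/\kappa$ for all but at most one $j$. The frontier is a union of $m$ Lipschitz graphs over coordinate hyperplanes, so both sets in the definition have measure $O(r^{m-2}\sqrt r)$.

In both cases, therefore, an increasing sequence of thin sets exhausts $F$ up to a null set.

Fix $\beta$ with $\gamma/s<\beta<1$. Put $\rho=l^{-\beta}$ and $\theta_l=l^{\beta-1}\log l$, so that $\theta_l\to0$. Call $q\in Q$ *remote* if $d(p,q)>\rho$ for all $p\in P$. Conditionally on $Q$, a point of $Q$ in a given thin set fails to be remote with probability at most

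$$Cn\rho^s=O(l^{\gamma-\beta s}).\tag{4}$$

The next lemma shows that short moves cover few remote points for their cost.

**Lemma 3.** *Let $W$ be thin. With probability tending to one, every move, of any cost $r$, covers at most $Clr(r^{s-1}+\theta_l)$ remote points of $Q\cap W$.*

*Proof.* A binomial variable $X$ satisfies $\Pr(X\ge R)\le2^{-R}$ when $R\ge6\,\mathbb EX$ [13]. Condition on a nonempty set $S$ of at most $m$ sample points of $Q$, apply this bound to the other points, and take a union bound over the at most $l^m$ choices of $S$. With probability at least $1-l^{-2}$, all the orthants $O_S=\{y\succeq I_S\}$ satisfy

$$|Q\cap W\cap O_S|\le m+6l\,\nu(W\cap O_S)+(m+2)\log_2l.$$

The points of $Q$ covered by a move $(p,x)$, if there are any, lie in some $O_S\subseteq\{y\succeq x\}$. By thinness, $\nu(W\cap O_S)\le Cr^s$. If the move covers a remote point, then $r>\rho$, so $\log l\le lr\theta_l$. The bound follows. ∎

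List the moves of an optimal canonical cover by decreasing cost, and pad the list with moves of cost zero. Say that a sequence of covers *converges* if its $i$th move converges for each $i$. By compactness, every sequence has a convergent subsequence. The limit is a countable family of moves that start in $F$.

**Lemma 4.** *Every sequence of pairs $(n,l)$ as above has a subsequence along which the following facts hold almost surely.*

*(a) $P$ converges to $F$ in Hausdorff distance.*

*(b) If optimal canonical covers converge along a further subsequence, their limit covers $\omega$-almost every point of $F$. Its total cost is at most $\liminf D(P,Q)$ along that further subsequence.*

*Proof.* Fact (a) holds in probability. So does the weak convergence of the empirical measure of $Q$ to $\nu$. For each $W$ in the exhausting sequence, (4) shows that the fraction of $Q$ that is remote and in $W$ tends to $\nu(W)$ in probability. Pass to a subsequence along which all these limits hold almost surely, and along which the event of Lemma 3 eventually holds for each $W$.

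The cost bound in (b) is Fatou's lemma. A single move can cover $F$, so $D(P,Q)\le\Delta$ for a constant $\Delta$. Each move after the first $M$ thus costs at most $\Delta/M$. By Lemma 3, the first $M$ moves cover a fraction of $Q$ that is at least

$$\nu(W)-C\Delta(\Delta/M)^{s-1}-o(1).$$

Let $x_i$ be the limiting corners. For any $\eta>0$, the points just counted eventually lie in the closed set $\bigcup_{i\le M}\{y\succeq x_i-\eta\mathbf1\}$. By weak convergence, this set has $\nu$-measure at least $\nu(W)-C\Delta(\Delta/M)^{s-1}$. Let $\eta\to0$, then $M\to\infty$, and finally let $W$ increase. ∎

### 6.2 Frontiers with Bounded Trade-offs

Let $D_F$ be the infimum of the costs of finite families of moves that start in $F$ and cover all of $F$. This number depends only on the frontier.

**Theorem 3.** *In Case I, $D_F>0$ and $D(P,Q)\to D_F$ in probability. If also $l\le n^\gamma$, then $D(Q,P)$ has the same limit.*

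*Proof.* A move of cost $r$ covers measure at most $Cr^s$. Any cover of $F$ therefore has $1\le C(\sum_ir_i)^s$, so $D_F>0$.

It suffices to prove almost sure convergence along the subsequences of Lemma 4. By Fact (a), the starting points of any finite cover of $F$ can be approximated by points of $P$. Hence $\limsup D(P,Q)\le D_F$. By Fact (b), the matching lower bound follows from this claim:

> If countably many moves $(p_i,x_i)$ start in $F$ and cover almost all of $F$, then $\sum_ir_i\ge D_F$.

We may assume that the sum is finite. We may also discard moves of cost zero, since each covers only one point of $F$. Fix $\varepsilon>0$, and lower each corner $x_i$ by $\varepsilon r_i\mathbf1$. Let $X$ be the set of points of $F$ that are not in the interior of any of the enlarged orthants.

Take $z\in X$ and $0<t\le1$. Suppose that the original move $i$ covers a point of $F$ within $\ell_1$-distance $t$ of $z$. Then $z\succeq x_i-t\mathbf1$, so the definition of $X$ gives $r_i\le t/\varepsilon$. By Proposition 1(b), $\|x_i-z\|_1\le At$, where $A=1+K/\varepsilon$. The moves of this kind cover almost all of the ball of radius $t$ about $z$. Consequently

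$$ct^s\le C\sum r_i^s\le C\Big(\sum r_i\Big)^s,$$

where the sums run over these moves. Their total cost is thus at least $c't$ for a constant $c'>0$.

Choose a maximal set $X_t\subseteq X$ with pairwise distances greater than $2At$. The families of moves just described are disjoint for distinct points of $X_t$. Hence

$$c't\,|X_t|\le\sum_{i:\ r_i\le t/\varepsilon}r_i\longrightarrow0\qquad(t\to0).$$

The moves $(z,z-3At\mathbf1)$, $z\in X_t$, cost $3mAt|X_t|$ in total, and the interiors of their orthants cover $X$. With the enlarged orthants they give an open cover of $F$, which has a finite subcover. Letting $t\to0$ gives $D_F\le(1+m\varepsilon)\sum_ir_i$. Letting $\varepsilon\to0$ proves the claim.

The last statement follows by exchanging the two samples. ∎

The condition $s>1$ cannot be dropped. On the biobjective segment $y^1+y^2=1$, $y\succeq0$, we have $D_F=1$. For uniform samples, however, covering each point of $Q$ from its nearest neighbor gives $\mathbb E\,D(P,Q)\le l/(n+1)$. With two objectives, a tenfold larger $P$ thus has expected DoM below $0.1$. On the corresponding triangle with three objectives, no constant factor changes the limit.

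### 6.3 Linear and Spherical Frontiers

**Theorem 4.** *In Case II, with probability tending to one,*

$$D(P,Q)=\min_{p\in P}d(p,I_Q).$$

*On the simplex, with probability tending to one, this value is $1-\|I_Q\|_1$.*

*Proof.* We first show that one move nearly reaches the origin, and then that it covers all of $Q$. All canonical corners are nonnegative.

*The measure covered by a move.* We claim that a move $(p,x)$ of cost $r$, with $p\in F$ and $x\succeq0$, covers $\omega$-measure at most $r$. On the simplex it covers exactly $r^{m-1}$. Equality with $r>0$ then forces $x=0$.

On the sphere, condition on all coordinates but two. The remaining pair is uniform on a quarter circle. For $a,b\ge0$ with $a^2+b^2\le1$, we have

$$\arcsin\sqrt{a^2+b^2}\le\arcsin a+\arcsin b,$$

by the identity $\sin^2(\phi+\psi)=\sin^2\phi+\sin^2\psi+2\sin\phi\sin\psi\cos(\phi+\psi)$. So replacing two coordinates $(a,b)$ of $x$ by $(\sqrt{a^2+b^2},0)$ does not decrease the measure covered. Moreover, the first coordinate of $y$ has a nonincreasing density on $[0,1]$, proportional to $(1-u^2)^{(m-3)/2}$. Therefore

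$$\omega\{y\succeq x\}\le\omega\{y^1\ge\|x\|_2\}\le1-\|x\|_2\le\|p-x\|_2\le\|p-x\|_1=r.$$

If $r>0$, equality in the last two steps forces $p$ to be a coordinate vector $e_j$ and $x=(1-r)e_j$.

*The limiting cover.* Consider a limit as in Lemma 4(b). Moving the point of $P$ nearest to $e_1$ to the origin covers $Q$ at cost $1+o(1)$. The limit thus costs at most $1$ and covers measure $1$, so each of its moves attains equality above. On the simplex, its first corner is then $0$.

On the sphere, let $1-t^j$ be the largest cost of a move from $e_j$, with $t^j=1$ if there is none. Then $\sum_jt^j\ge m-1$, so

$$\|t\|_2^2\ge(m-1)^2/m>1.$$

If all $t^j$ were positive, no move of positive cost would cover any point near $t/\|t\|_2$. This is impossible, so again the first corner is $0$.

By Lemma 4, the corner of a most expensive move therefore tends to $0$ in probability, uniformly over optimal canonical covers.

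*Points near the boundary.* On both frontiers,

$$\omega\{y^j<v\}\ge v\quad(0<v\le1),\qquad\omega\{y^j<v,\ y^i<\kappa\}\le Cv\kappa\quad(i\ne j),$$

the second bound for small $v$ and $\kappa$, with $C$ independent of both.

The probability that no point of $Q$ has $y^j<A/l$ is at most $\exp(-cA)$. The probability that some point has $y^j<A/l$ and another coordinate below $\kappa$ is at most $CA\kappa$. Given $\varepsilon>0$, choose $A$ large and then $\kappa$ small. For large $l$, with probability at least $1-\varepsilon$, the $m$ points of $Q$ that minimize the individual objectives then lie in $W=W_\kappa$. By (4), with probability at least $1-\varepsilon-o(1)$:

(i) These $m$ extreme points are remote.

For small $\kappa$, the two bounds above also give $\omega(W\cap\{y^j<v\})\ge\kappa v/2$ for $0<v\le1$. Consider the $O(\log l)$ dyadic values $v\in[\rho/(2m),1]$. By Chernoff's bound, $Q$ has at least $clv$ points in each of these sets, with probability tending to one. By (4) and Markov's inequality, at least half of the points in each set are remote, except with total probability $O(l^{\gamma-\beta s}\log l)$. So there is $c_1>0$ such that, with probability tending to one:

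(ii) For every $j$ and every $v\in[\rho/m,1]$, at least $c_1lv$ remote points of $Q\cap W$ have $y^j<v$.

*Exact collapse.* Assume (i), (ii) and the event of Lemma 3. Let $x$ be the corner of a most expensive move in an optimal canonical cover, and let $v=x^j$ be its largest coordinate. By Proposition 1(c), the other moves cost at most $\|x\|_1\le mv$ in total.

If $v\ge\rho/m$, the other moves must cover all the points in (ii). Lemma 3 then gives

$$c_1lv\le Clmv\big((mv)^{s-1}+\theta_l\big).$$

As $v\to0$ in probability, this inequality fails with probability tending to one.

So we may assume $mv<\rho$. The other moves then cover no remote point. By (i), the corner $x$ weakly dominates all the extreme points, that is, $x\preceq I_Q$. Hence $D(P,Q)\ge\min_pd(p,I_Q)$. The reverse inequality always holds, and $\varepsilon$ was arbitrary.

Finally, on the simplex, $d(p,I_Q)\ge1-\|I_Q\|_1$, with equality when $p\succeq I_Q$. Such a point exists with probability tending to one, since $I_Q\to0$ and $P$ becomes dense. ∎

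Thus, on a linear frontier, DoM compares two large samples only through their ideal points. This can reverse the intended ranking.

**Corollary 2.** *Let $F$ be the simplex with $m\ge3$, let $a\ge1$ be an integer, and let $0<\delta<1$. There is a distribution $\mu$ with mass at least $1-\delta$ in a ball of radius $\delta$ such that the following holds. If $P$ consists of $n$ draws from $\mu$ and $Q$ of $an$ uniform draws, then*

$$\liminf_{n\to\infty}\Pr\big[D(P,Q)<D(Q,P)\big]\ge1-\delta.$$

*Proof.* Form $\mu$ by mixing three distributions: $\omega$ conditioned on the ball, with weight $1-\delta$; $\omega$ itself, with weight $\delta/2$; and $\omega$ conditioned on the strip $\{\min_jy^j<\tau\}$, with weight $\delta/2$. Its density on the strip is at least some $H$, where $H\to\infty$ as $\tau\to0$.

Theorem 4 applies in both directions. Up to an event of vanishing probability, $P$ is therefore preferred exactly when $\|I_P\|_1<\|I_Q\|_1$. Put $b=\delta/(2am)$. Since $\omega\{y^1\le v\}\le mv$, we have $\Pr(I_Q^1\le b/n)\le\delta/2$. For large $n$,

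$$\Pr(\|I_P\|_1\ge b/n)\le m\exp(-Hb/m).$$

This is below $\delta/2$ for small enough $\tau$. ∎

## 7 Conclusions

With three or more objectives, DoM can be calculated exactly in polynomial time whenever the number of objectives and the trade-off ratio are fixed. Under ETH, the optimal exponent is $2^{\Theta(m)}K$. The base of the exponential in $m$ remains between $2^{1/10}$ and $4$. The exponent is too large for the algorithm to replace integer programming in practice, and the lower bound shows that this is inherent in the worst case.

The inequality that makes DoM tractable also limits what it measures. On large random samples of a regular frontier with bounded trade-offs and dimension greater than one, its limiting value records neither uniformity nor cardinality. On the standard linear and spherical frontiers, it depends on the set to be dominated only through its ideal point. These results concern samples on the frontier, and they do not affect the Pareto compliance of DoM. They do show that its behavior with two objectives is not a reliable guide to its behavior with more. Whether a modified cost, growing faster than linearly with the length of a move, can restore sensitivity to distribution and remain tractable is an open question.
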